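# How Much Independence Does Chaining Need? Sharp Distribution-free Bounds with Partial Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study chaining in asymptotically large balanced systems whose demands lie in $[0,2]$ and have mean 1 and partial expectation $\gamma$. Under independence, the long chain is known to secure half of the benefit of full flexibility for every $\gamma$. We prove that if demands are only uncorrelated, its worst-case share is $(\pi^2+o(1))/\ln^2(1/\gamma)$ as $\gamma\to0$. More generally, the worst-case share $R$ of the $k$-chain satisfies $R/(1-R)\sim\pi^2(k-1)/\ln^2(k/\gamma)$ as $k/\gamma\to\infty$. Under pairwise or three-wise independence, the same formula holds as $k\to\infty$ with $\ln k$ in place of $\ln(k/\gamma)$. Four-wise independence removes the logarithm.

*Keywords:* Process flexibility, distributionally-robust analysis, chaining, limited independence

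## 1. Introduction

A manufacturer who invests in process flexibility rarely knows the joint distribution of demand. Means, absolute deviations and correlations can be estimated from a sales history, but mutual independence of many products is much harder to verify. It is therefore useful to know how strongly the guarantees for sparse flexibility structures depend on it.

Bidkhori, Simchi-Levi and Wei [1] bound the expected sales of chaining using the mean, the support and the partial expectation $\gamma$ of each demand. For i.i.d. demands that never exceed twice their mean, they show that a large long chain earns at least half of the gain of full flexibility over a dedicated system. A notable feature of this guarantee is that it does not involve $\gamma$.

The objective of this paper is to determine how far the independence assumption can be weakened. We consider $m$ plants of unit capacity and $m$ demands in $[0,2]$ with mean 1 and common partial expectation $\gamma$. We let $m\to\infty$ before taking any other limit. Table 1 lists the worst-case share $R$ of the benefit of full flexibility. The first row follows from [1], and the others are proved here.

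| Demands | $R$ for the long chain | $R/(1-R)$ for the $k$-chain |
|---|---|---|
| Independent | $1/2$ | $k-1$ |
| Four-wise independent | at least $1/12$ | $\Theta(k)$ as $k\to\infty$ |
| Pairwise independent | at least $1/12$; exactly $\gamma$ if $\gamma\ge5/12$ | $\sim\pi^2k/\ln^2k$ as $k\to\infty$ |
| Uncorrelated | $\sim\pi^2/\ln^2(1/\gamma)$ as $\gamma\to0$ | $\sim\pi^2(k-1)/\ln^2(k/\gamma)$ as $k/\gamma\to\infty$ |

Table 1: Asymptotic worst-case effectiveness of chaining

Thus no positive guarantee that is uniform in $\gamma$ extends to uncorrelated demands, while one does extend to pairwise independent demands.

### 1.1. Literature Review

Chaining was proposed by Jordan and Graves [2]. Its expected sales under i.i.d. demand are characterized through random walks in [3] and [4]. Distribution-free bounds based on two moments are given in [5], and [6] incorporates supply disruptions. Worst-case demand vectors are studied in [7]. Recently, [8] showed that random regular structures are nearly optimal under arbitrarily dependent bounded demands. To our knowledge, the worst case of chaining under uncorrelated or pairwise independent demands has not been determined before.

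Closest in technique is the work on maximal inequalities. Partial sums of orthogonal variables obey the Rademacher–Menshov inequality, which contains a squared logarithm (see [9]). Narayanan [10] constructs a pairwise independent $\pm1$ walk with expected maximum of order $\sqrt n\log n$, whereas four-wise independence gives order $\sqrt n$ [11]. These results suggest the orders of magnitude in the last column of Table 1 when $\gamma=1/2$.

We borrow three ideas used in [10]: a Menshov-type profile that decays like the reciprocal of distance, a random rotation, and mixing with balanced blocks to cancel correlations. The factor $1/\pi$ is familiar from triangular truncation [12]. Our contributions are the matching constants and the dependence on $\gamma$. The latter requires a different profile, because the long chain benefits from every sign change and correlations must be cancelled while creating almost none.

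## 2. Model and Assumptions

Plants and products are indexed by $\mathbb Z_m$. In the $k$-chain $\mathscr C(k)$, $k\ge2$, plant $i$ can produce products $i,\dots,i+k-1$. The long chain is $\mathscr C(2)$. The dedicated and full flexibility structures are denoted by $\mathscr D$ and $\mathscr F$. Every plant has capacity 1, and $S(\mathbf d,\mathscr A)$ is the maximum sales of structure $\mathscr A$ under demand $\mathbf d$.

We write $X_j=D_j-1$ and assume throughout that
$$|X_j|\le1,\qquad \mathbb E[X_j]=0,\qquad \mathbb E[X_j^+]=\gamma\in(0,1/2].$$
Put $q=2\gamma$. The lost sales of the $k$-chain are
$$L_k(x)=\sum_j(1+x_j)-S(\mathbf 1+x,\mathscr C(k)).$$
The effectiveness ratio of [1] is
$$\frac{\mathbb E[S(\mathbf D,\mathscr C(k))]-\mathbb E[S(\mathbf D,\mathscr D)]}{\mathbb E[S(\mathbf D,\mathscr F)]-\mathbb E[S(\mathbf D,\mathscr D)]}=\frac{\gamma m-\mathbb E[L_k(X)]}{\gamma m-\mathbb E[(\sum_jX_j)^+]}.$$

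We consider uncorrelated demands, marked by the subscript $\mathrm u$, and $t$-wise independent demands, marked by the subscript $t\ge2$. For each class define
$$\lambda(k,\gamma)=\lim_{m\to\infty}\sup_X\frac{\mathbb E[L_k(X)]}m,\qquad R(k,\gamma)=1-\frac{\lambda(k,\gamma)}\gamma .$$
The limit exists by Proposition 1 below. Since $\mathbb E[(\sum_jX_j)^+]\le\sqrt m$, the number $R(k,\gamma)$ is the limit of the worst-case effectiveness ratio. Clearly $R_{\mathrm u}\le R_2\le R_3\le R_4$.

Under independence, the worst case has three-point marginals [1, Proposition 2]. The associated random walk [1, Corollary 2] is uniform on $\{0,\dots,k-1\}$ in steady state, which gives $\lambda=\gamma/k$ and $R=1-1/k$.

The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

## 3. Reducing the Worst-case Distribution

We first express lost sales as a cyclic version of truncated variation (cf. [13]). For $T\subseteq\mathbb Z_m$, let $r(T)$ be its number of maximal cyclic intervals, with $r(\emptyset)=r(\mathbb Z_m)=0$. Let $\sigma(x)$ be the number of sign changes in the cyclic sequence of nonzero entries of $x$.

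**Lemma 1.** *For $m\ge k$,*
$$L_k(x)=\max_{T\subseteq\mathbb Z_m}\Big\{\sum_{j\in T}x_j-(k-1)r(T)\Big\}.\tag{1}$$
*Take (1) as the definition for shorter vectors. Then:*

*(a) $L_k$ is convex and nonnegative, is unchanged by rotation or insertion of zeros, and satisfies $L_k(-x)=L_k(x)-\sum_jx_j$.*

*(b) If $x$ is the concatenation of $x^1,\dots,x^N$, then $L_k(x)\ge\sum_i(L_k(x^i)-k+1)^+$.*

*(c) If $x\in\{-1,0,1\}^m$, then $L_2(x)=\sum_jx_j^+-\sigma(x)/2$.*

*Proof.* By max-flow min-cut, $L_k(x)=\max_T\{\sum_{j\in T}(1+x_j)-|N(T)|\}$, where $N(T)$ is the set of plants adjacent to $T$. We have $|N(T)|\le|T|+(k-1)r(T)$, with equality if $T$ has no gap shorter than $k$. Filling the shorter gaps leaves $N(T)$ unchanged and does not reduce demand. This proves (1).

Part (a) follows from (1), using complementation of $T$ for the last identity. For (b), take the union of optimal sets of the pieces with $L_k(x^i)>k-1$. Cutting a cycle open creates at most one extra interval.

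For (c), note that $\sum_jx_j^+-\sum_{j\in T}x_j$ counts the negative entries in $T$ and the positive entries outside $T$. Flipping these entries leaves at most $2r(T)$ sign changes, and each flip changes $\sigma$ by at most 2. So their number plus $r(T)$ is at least $\sigma(x)/2$. Equality holds for the set of sites whose most recent nonzero entry is positive. □

The next result records that the three-point reduction of [14] and [1] survives in all our classes. What remains to be found is the worst dependence among the coordinates.

**Proposition 1.** *(a) In each class, the supremum may be restricted to $X\in\{-1,0,1\}^m$.*

*(b) The limit $\lambda(k,\gamma)$ exists, and every member $X$ of the class, of any length $m$, satisfies $\lambda(k,\gamma)\ge\mathbb E[(L_k(X)-k+1)^+]/m$.*

*(c) Both $R_{\mathrm u}(k,\gamma)$ and $\lambda_{\mathrm u}(k,\gamma)$ are nondecreasing in $\gamma$.*

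*Proof.* (a) Using independent randomness for each $j$, replace $X_j$ by $\operatorname{sign}(X_j)$ with probability $|X_j|$, and by 0 otherwise. This preserves the class and $\gamma$. By Jensen's inequality it does not reduce $\mathbb E[L_k]$.

(b) Concatenate independent copies of $X$, and pad with independent coordinates. Lemma 1(b) proves the inequality with the lower limit in place of $\lambda$. Taking the supremum over $X$ and then the upper limit in $m$ shows that the two limits agree.

(c) Let $\gamma<\gamma'$. Multiplying an entire vector by an independent Bernoulli$(\gamma/\gamma')$ variable scales its partial expectations and its expected lost sales equally. This proves the first claim. For the second, start from three-point marginals and independently turn each zero into $+1$ or $-1$, each with probability $(\gamma'-\gamma)/(1-2\gamma)$. Then apply Jensen's inequality. □

## 4. Worst-Case Distribution Analysis for Chaining Structures

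### 4.1. Lower Bounds on the Effectiveness Ratio

Let $X\in\{-1,0,1\}^m$ be uncorrelated. For random vectors we use the normalized notation
$$\langle u,v\rangle=\frac1m\mathbb E\sum_ju_jv_j,\qquad \|u\|_p^p=\frac1m\mathbb E\sum_j|u_j|^p.$$
Let $f$ equal $1$ on an optimal set in (1) and $-1$ elsewhere, and put $\nu=\mathbb E[\sigma(f)]/m$. Then
$$\frac{2\,\mathbb E[L_k(X)]}m=\langle X,f\rangle-(k-1)\nu.\tag{2}$$

Let $\tau_h$ be the cyclic shift by $h$. Define the window operators
$$W_h=\tau_0+\dots+\tau_{h-1},\qquad U_h=W_h/h,\qquad A_h=U_h^*U_h.$$
We identify such operators with convolution kernels on $\mathbb Z$. We will often use
$$\|W_hX\|_2^2=qh\quad(h\le m),\qquad \|f-\tau_hf\|_p^p\le2^p|h|\nu .\tag{3}$$

The plan is to follow the quantity
$$g(\ell)=q-\langle X,A_\ell f\rangle\in[0,2q]$$
across scales. It is close to $q$ for large $\ell$, and the next lemma limits how fast it can get there. The proof is in Appendix A.

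**Lemma 2.** *If $1\le\ell<\ell'\le m$ are integers and $\Delta=\ln(\ell'/\ell)\ge1$, then*
$$g(\ell')-g(\ell)\le\frac{2\Delta}\pi\sqrt{\nu g(\ell')}+C\big(\nu\Delta^2+\sqrt{\nu q}\big).$$

Uncorrelated and pairwise independent demands differ at short scales.

**Lemma 3.** *Let $\chi$ be a probability kernel supported in $(-p,p)$, where $p\le m$ is a positive integer. Then $\langle X,f-\chi f\rangle\le2(p-1)\nu$. If $X$ is pairwise independent, then also*
$$\langle X,f-\chi f\rangle\le8qp\nu+4\sqrt{\nu q}.$$

*Proof.* The first bound follows from (3). For the second, let $I_j$ indicate that $f$ is not constant on $[j-2p,j+2p]$. Then $\|I\|_1\le4p\nu$ and $|f-\chi f|\le2U_pI$. The variables $|X_j|-q$ are centered and uncorrelated, with variance at most $q$. Hence
$$2\langle|X|,U_pI\rangle\le2q\|I\|_1+2\sqrt{q/p}\,\|I\|_2\le8qp\nu+4\sqrt{\nu q}.\qquad\square$$

**Proposition 2.** *Let either $R=R_{\mathrm u}(k,\gamma)$ and $s=\ln(k/\gamma)$, or $R=R_2(k,\gamma)$ and $s=\ln k$. As $s\to\infty$, uniformly in $k$ and $\gamma$,*
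$$\frac R{1-R}\ge(1-o(1))\frac{\pi^2(k-1)}{s^2}.$$

*Proof.* Take $p=\lceil(k-1)/s\rceil$ in the first case and $p=\lceil(k-1)/(qs)\rceil$ in the second. Set
$$N=\lceil\sqrt s\rceil,\qquad a=\lceil(2s^3e^s)^{1/N}\rceil,\qquad \Delta=\ln a,\qquad \ell_i=pa^i.$$
Then $N\Delta\sim s$ and $\ell_N\ge k^2s^2/q$ in both cases. Let $m\ge\ell_N$. By (3),
$$g(\ell_N)\ge q-\sqrt{q/\ell_N}\ge\alpha^2q,\qquad\text{where }\alpha=\sqrt{1-1/(ks)}.$$

Put $\delta=\Delta\sqrt\nu/\pi$. Completing the square in Lemma 2 gives
$$\sqrt{g(\ell_{i+1})}\le\delta+\sqrt{g(\ell_i)+\Gamma},\qquad \Gamma=C(\nu\Delta^2+\sqrt{\nu q}).$$
By induction, $\sqrt{g(\ell_N)}\le N\delta+\sqrt{g(p)+N\Gamma}$. In terms of $\beta=N\delta/\sqrt q$, this yields
$$\alpha\le\beta+\sqrt{g(p)/q+C(\beta^2+\beta)/\sqrt s}.\tag{4}$$

In both cases, Lemma 3 gives
$$\langle X,f\rangle\le q-g(p)+16(k-1)\nu/s+4\sqrt{\nu q}.$$
Write $\rho=1-\mathbb E[L_k(X)]/(\gamma m)$ and $\kappa'=(1-16/s)\pi^2(k-1)/(N\Delta)^2$. Substituting the last bound in (2), and then the trivial bound $\langle X,f\rangle\le q$, we obtain
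$$\rho\ge g(p)/q-C\beta/s+\kappa'\beta^2\qquad\text{and}\qquad\rho\ge\kappa'\beta^2.\tag{5}$$

Fix $\varepsilon>0$ and let $\kappa''=\kappa'/(1+\varepsilon)^2$. If $(1+\varepsilon)\beta\ge\alpha$, then $\rho\ge\alpha^2\kappa''$. Otherwise, (4) and (5) give, for large $s$,
$$\rho\ge(\alpha-\beta)^2-\frac{C\beta}{\sqrt s}+\kappa'\beta^2\ge\big(\alpha-(1+\varepsilon)\beta\big)^2+\kappa'\beta^2\ge\frac{\alpha^2\kappa''}{1+\kappa''}.$$
The middle step holds because the two squares differ by at least $\varepsilon^2\alpha\beta/(1+\varepsilon)$.

The final bound therefore holds in either case, and so
$$\frac R{1-R}\ge\frac{\alpha^2\kappa''}{1+(1-\alpha^2)\kappa''}=(1-o(1))\kappa''.$$
Let $\varepsilon\to0$. □

### 4.2. Systems with Uncorrelated Demands

A small example shows that zero correlation can be much weaker than independence even at moderate values of $\gamma$.

**Example.** Divide the products into blocks of $2^d-1$ sites and process the blocks from left to right. Let $b$ be the last nonzero entry before the current block, with $b=1$ initially. Give the middle site of the block a fair random sign. Recurse on the right half if this sign equals $b$, and on the left half otherwise. Sites that are never visited get 0.

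In their order of generation the entries are martingale differences, so they are uncorrelated. Each block has $d$ nonzero entries, which read $b,\dots,b,-b,\dots,-b$. It therefore contributes $1-2^{-d}$ sign changes on average. After a uniform rotation, Lemma 1(c) gives
$$R_{\mathrm u}\Big(2,\frac d{2(2^d-1)}\Big)\le\frac{1-2^{-d}}d .$$
For $d=5$ we have $\gamma\approx0.08$, about the partial expectation of a normal demand with standard deviation $0.2$. The ratio is already below $20\%$.

This example loses one logarithm. To lose two, we use configurations that we call *fronts*: many surpluses followed by many shortages, spread over a wide range of scales.

Fix $\varepsilon\in(0,1/2)$, and let $s=\ln(k/\gamma)$ and $\zeta=(1-\varepsilon)/\pi^2$. Define
$$n_0=\big\lfloor\zeta(s-3\sqrt s)^2/2\big\rfloor,\qquad n=n_0+k-1,\qquad \kappa_0=\frac{k-1}{2n_0},\qquad P=2n_0(1+\kappa_0)^2 .$$

**Lemma 4.** *Let $s$ be large in terms of $\varepsilon$, and let $\ell=e^{s-\sqrt s}$. There is a random signed measure $\mu$ consisting of $n$ atoms of mass $+1$ in $(0,\ell]$ and $n$ atoms of mass $-1$ in $[-\ell,0)$ with the following properties. Each atom lies in $[-1,1]$ with probability at most $e^{-\sqrt s}$, and the Fourier transform satisfies*
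$$\mathbb E|\hat\mu(\omega)|^2\le P+C_\varepsilon/\sqrt s\qquad\text{for all }\omega\in\mathbb R.$$

The proof is in Appendix A. We now turn fronts into an exactly uncorrelated demand vector.

**Proposition 3.** *As $s=\ln(k/\gamma)\to\infty$, uniformly in $k$ and $\gamma$,*
$$\frac{R_{\mathrm u}(k,\gamma)}{1-R_{\mathrm u}(k,\gamma)}\le(1+o(1))\frac{\pi^2(k-1)}{s^2}.$$

*Proof.* Since $\kappa_0\sim\pi^2(k-1)/((1-\varepsilon)s^2)$, it suffices to prove the upper bound $(1+o(1))\kappa_0$ for fixed $\varepsilon$. Put $Q=(k-1)(1+\kappa_0)$. For large $s$, the definitions give
$$P-Q=2n-(k-1),\qquad \frac Q{P-Q}=\kappa_0,\qquad Q\ge\max\{1,P/s^2\},\qquad n^2\le s^2P,\qquad 2n\le P.\tag{6}$$
Set $G=2\lceil s\rceil$, $M=4\lceil s^3\ell\rceil$, $B=2n\lceil s\rceil$ and $m=GMB$.

*Step 1: placing the fronts.* Divide a circle of length $GM$ into $G$ slots of length $M$. In slot $i$, place an independent copy of $(-1)^i\mu$, centered at an independent uniform point of the middle half of the slot.

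Since $|\hat\mu(\omega)|\le2n\ell|\omega|$, the expected Fourier transform of a placed front vanishes at $\omega=0$. Elsewhere its modulus is at most
$$2n\ell|\omega|\cdot\frac4{M|\omega|}\le\frac{2n}{s^3}.$$
By independence, the transform of the sum of the fronts has second moment at most $GP_1$, where
$$P_1=P+C_\varepsilon/\sqrt s+4Gn^2/s^6=P+o(Q)$$
by (6).

Rotate the configuration uniformly and cut the circle into unit cells. Let $Y_c$ be the signed mass of cell $c$, and let $N_c$ be its number of atoms. Then $N_c\le2n\le B$ and $\mathbb E[N_c]=2n/M$. For real numbers $v_c$, apply Parseval's identity in the rotation variable to the step function with values $v_c$. This gives
$$\mathbb E\Big(\sum_cv_cY_c\Big)^2\le\frac{P_1}M\sum_cv_c^2.\tag{7}$$

*Step 2: passing to products.* Replace each cell by $B$ consecutive products. Independently for each cell, assign its atoms to distinct products uniformly at random. This defines $X^{\rm f}\in\{-1,0,1\}^m$.

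Write $v\in\mathbb R^m$ as $\bar v+v'$, where $\bar v$ is constant on each cell and $v'$ sums to zero on each cell. Given the atom counts, the contributions of the cells to $v'\cdot X^{\rm f}$ are independent and centered. That of cell $c$ has variance
$$|v'_c|^2\Big(\frac{N_c}B-\frac{Y_c^2-N_c}{B(B-1)}\Big)\le|v_c'|^2\frac{N_c}{B-1},$$
where $|\cdot|$ is the Euclidean norm. Together with (7),
$$\mathbb E(v\cdot X^{\rm f})^2\le\frac{P_1}{MB}|\bar v|^2+\frac{2n}{M(B-1)}|v'|^2.$$

Let $X^{\rm b}$ have, independently in each cell, a uniform arrangement of $B/2$ entries $+1$ and $B/2$ entries $-1$. Then $\mathbb E(v\cdot X^{\rm b})^2=|v'|^2B/(B-1)$. Form the finite measure
$$\operatorname{Law}(X^{\rm f})+\frac{P-2n}{MB}\operatorname{Law}(X^{\rm b}),$$
and average it over all cyclic shifts and a global sign. Its second-moment matrix is circulant, with diagonal $P/(MB)$. Its eigenvalues $e(\omega)$, $\omega\in2\pi\mathbb Z_m/m$, are at most $P_2/(MB)$, where
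$$P_2=P_1+P/(B-1)=P+o(Q).$$
Here we used (6) and $B\ge s^3/C$.

*Step 3: removing the remaining correlations.* For each $\omega$, add the law of $(\cos(\omega j+\phi))_j$, with $\phi$ uniform on $[0,2\pi]$, with weight
$$\frac2m\Big(\frac{P_2}{MB}-e(\omega)\Big).$$
The second-moment matrix becomes a multiple of the identity. The added weight is $2(P_2-P)/(MB)=o(Q)/(MB)$.

Normalize by the total mass $Z=1+(P-2n+o(Q))/(MB)$. We obtain a centered uncorrelated vector $X\in[-1,1]^m$ with identical marginals. Its partial expectation $\gamma'$ satisfies
$$2\gamma'=\frac{P+o(Q)}{MBZ}.\tag{8}$$

*Step 4: lost sales.* The centers of the fronts divide the circle into $G$ arcs, which alternately contain only positive and only negative atoms. Let $T$ consist of the products in those cells whose midpoint lies in a positive arc. Then $r(T)\le G/2$. An atom can be on the wrong side of $T$ only if it is within distance 1 of its center. By (1) and (6),
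$$\mathbb E[L_k(X^{\rm f})]-(k-1)\ge\frac G2(P-Q-\eta),\qquad \eta=4ne^{-\sqrt s}+\frac{2(k-1)}G.$$
The same bound holds after a shift or a global sign change.

We have $n\le\min\{s^2Q,P-Q\}$ and $k-1\le\min\{Q,P-Q\}$, so $\eta=o(\min\{Q,P-Q\})$. Proposition 1(b) and (8) now yield
$$1-R_{\mathrm u}(k,\gamma')\ge\frac{P-Q-\eta}{P+o(Q)},\qquad\text{hence}\qquad\frac{R_{\mathrm u}(k,\gamma')}{1-R_{\mathrm u}(k,\gamma')}\le(1+o(1))\kappa_0.$$

*Step 5: adjusting the partial expectation.* If $\gamma'\ge\gamma$, Proposition 1(c) finishes the proof. Suppose that $\gamma'<\gamma$. We have $B/P\le2\lceil s\rceil/\kappa_0\le Cs^3/k$ and $M\le Cs^3e^{-\sqrt s}k/\gamma$, so $qMB/P=o(1)$. By (8),
$$1<\gamma/\gamma'\le q+o(1).$$
Thus $q=1-o(1)$ and $\gamma'\sim\gamma$. Since $k=\gamma e^s$, we also have $\kappa_0\to\infty$. Monotonicity of $\lambda_{\mathrm u}$ gives $1-R_{\mathrm u}(k,\gamma)\ge(1-o(1))/(1+\kappa_0)$, which implies the required bound. □

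**Theorem 1.** *Consider uncorrelated demands in $[0,2]$ with mean 1 and partial expectation $\gamma$. As $k/\gamma\to\infty$, uniformly over $k\ge2$ and $\gamma\in(0,1/2]$,*
$$\frac{R_{\mathrm u}(k,\gamma)}{1-R_{\mathrm u}(k,\gamma)}=(1+o(1))\frac{\pi^2(k-1)}{\ln^2(k/\gamma)}.$$

*Proof.* Combine Propositions 2 and 3. □

**Corollary 1.** *As $\gamma\to0$, the long chain has $R_{\mathrm u}(2,\gamma)\sim\pi^2/\ln^2(1/\gamma)$, and the smallest $k$ with $R_{\mathrm u}(k,\gamma)\ge1/2$ is $(1+o(1))\ln^2(1/\gamma)/\pi^2$.*

*Proof.* Apply Theorem 1, noting that $\ln(k/\gamma)\sim\ln(1/\gamma)$ uniformly for $k\le\ln^2(1/\gamma)$. □

Under independence, $k=2$ already secures one half. By Proposition 1(a), our examples can be given exactly the three-point marginals of the independent worst case, so the deterioration is due to dependence alone. They are also admissible under any larger support $[0,\theta]$. Hence, for no $\theta\ge2$ does the bound $1/\theta$ of [1, Corollary 1], or any other positive constant, extend to uncorrelated demands.

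### 4.3. Systems with Limited Independence

Pairwise independence constrains the locations of the deviations as well as their signs. This removes $\gamma$ from the logarithm.

**Theorem 2.** *Under the assumptions of Section 2, for $t\in\{2,3\}$ and uniformly in $\gamma$,*
$$\frac{R_t(k,\gamma)}{1-R_t(k,\gamma)}=(1+o(1))\frac{\pi^2k}{\ln^2k}\qquad\text{as }k\to\infty.$$
*In contrast, $1/k\le1-R_4(k,\gamma)\le C/k$ for all $k$ and $\gamma$.*

*Proof.* For the first claim, by Propositions 2 and 3 it suffices to show that $R_3(k,\gamma)\le R_{\mathrm u}(k,1/2)$.

Take a centered uncorrelated vector $Y\in\{-1,1\}^m$ and multiply it by an independent fair sign. The result is three-wise independent, and by Lemma 1(a) it has the same expected lost sales. Concatenate independent copies of it into an infinite sequence.

Now mark products independently with probability $q$. Write the sequence in order on the marked products, and put zeros elsewhere. Given the marks, any three nonzero entries are independent fair signs. The resulting vector is therefore three-wise independent, with partial expectation $\gamma$. Lemma 1(a,b) gives
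$$\lambda_3(k,\gamma)\ge q\,\frac{\mathbb E[L_k(Y)]-k+1}m.$$
Optimizing over $Y$ and letting $m\to\infty$, we get $\lambda_3(k,\gamma)\ge q\lambda_{\mathrm u}(k,1/2)$, as needed.

The four-wise statement is proved in Appendix A. □

Finally, we return to the long chain. For homogeneous demands, Theorem 2 of [1] gives the sales bound $(1-\gamma+\gamma^2)m$. Under independence this bound is not tight in large balanced systems unless $\gamma=1/2$. Under pairwise independence it is the asymptotically exact answer on a whole interval.

**Theorem 3.** *Under the assumptions of Section 2, $R_2(2,\gamma)\ge\max\{\gamma,1/12\}$. If $\gamma\ge5/12$, then $R_2(2,\gamma)=\gamma$; that is, the worst-case expected sales per product tend to $1-\gamma+\gamma^2$.*

*Proof.* By Lemma 1(c) and Proposition 1(a), we must minimize $\mathbb E[\sigma(X)]/(2\gamma m)$ over three-point vectors. Adjacent entries have opposite signs with probability $2\gamma^2$, so the ratio is at least $\gamma$.

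Next choose an integer $h$ with $u=\gamma(h-1)\in[2,3]$. By the second moment inequality, a window of $h$ sites misses a given sign with probability at most $1/(1+u)$. It thus contains both signs with probability at least $(u-1)/(u+1)$. Each sign change lies inside at most $h-1$ windows, so
$$\frac{\mathbb E[\sigma(X)]}{2\gamma m}\ge\frac{u-1}{2u(u+1)}\ge\frac1{12}.$$

For tightness, let $q\ge5/6$ and mark the sites of $\mathbb Z$ independently with probability $q$. Link two consecutive marked sites if they are not adjacent, and call the connected components *clusters*. Let $\rho_h$ be the probability that sites $0$ and $h$ are in one cluster. Then
$$\sum_{h\ge1}\rho_h=q\sum_{i\ge1}(1-q)^i=1-q.$$
Let $b_h\ge q^6$ be the probability that $0$ and $h$ are both singleton clusters. Put $p_h=2\rho_h/b_h$, so that $\sum_hp_h\le2(1-q)/q^6\le1$.

Independently of the marks, choose one global lag $h$ with probability $p_h$, and no lag with the remaining probability. If $h$ is chosen, draw $V$ uniformly from $\{0,\dots,2h-1\}$, and pair $i$ with $i+h$ whenever $\lfloor(i+V)/h\rfloor$ is even. Give each cluster an independent fair sign, except that two paired singletons receive opposite signs. Unmarked sites get 0.

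Then $\mathbb E[X_iX_{i+h}]=\rho_h-p_hb_h/2=0$. Moreover, the $|X_i|$ are independent and $\mathbb E[X_i|X_j|]=0$. Since $1$, $x$ and $|x|$ span the functions on $\{-1,0,1\}$, the sequence is pairwise independent.

Its sign never changes across a run of zeros. Its restriction to $m$ consecutive sites therefore has $\mathbb E[\sigma(X)]\le2\gamma^2m+1$. □

We have not determined the exact value of $R_2(2,\gamma)$ for $\gamma<5/12$.

## Appendix A. Additional Proofs

**Proof of Lemma 2.** Put $y=(A_\ell-A_{\ell'})f$, so that $g(\ell')-g(\ell)=\langle X,y\rangle$. The entries of $y$ sum to zero.

*A decomposition by window length.* The symbol of a kernel $\chi$ is $\hat\chi(\omega)=\sum_j\chi_je^{-ij\omega}$. The discrete Hilbert kernel $H_j=1/(\pi(j+\frac12))$ has symbol $-ie^{i\omega/2}$ on $(0,2\pi)$, so it acts isometrically on $\ell^2(\mathbb Z)$.

Let $\nabla=\tau_0-\tau_1$ and $K=H*\nabla$. Then $K_j=-w_j/\pi$, where $w_j=1/(j^2-\frac14)$, and
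$$|1-e^{i\omega}|=\hat K(\omega)=\frac1\pi\sum_{h\ge1}w_h|1-e^{ih\omega}|^2.$$
Thus $\frac1\pi\sum_{h\ge1}w_h|\hat W_h|^2\hat K=1$ at every nonzero frequency. By Parseval's identity on $\mathbb Z_m$,
$$\langle X,y\rangle=\frac1\pi\sum_{h\ge1}w_h\langle W_hX,z_h\rangle,\qquad z_h=KW_hy.\tag{9}$$

Comparing symbols gives $\|z_h\|_2=\|y-\tau_hy\|_2$. We claim that
$$\|z_h\|_2\le\min\big\{4h\sqrt{\nu/\ell},\ 2\sqrt{\nu h},\ 8\sqrt{\nu\ell'}\big\}.\tag{10}$$
All three bounds follow from (3). The first uses $\|\nabla A_\ell f\|_2\le\|f-\tau_\ell f\|_2/\ell$ and its analogue for $\ell'$. The second uses $|\hat A_\ell-\hat A_{\ell'}|\le1$. The third uses $\|f-A_\ell f\|_2\le2\sqrt{\nu\ell}$ and its analogue for $\ell'$.

*Windows with $h\le\ell$ or $h>\ell'$.* Since $z_h$ sums to zero, we may reduce $h$ modulo $m$ in $W_hX$. Hence $|\langle W_hX,z_h\rangle|\le\sqrt{qh}\,\|z_h\|_2$ for every $h$. By (10), these windows contribute to (9) at most
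$$C\sqrt{\nu q}\Big(\ell^{-1/2}\sum_{h\le\ell}h^{-1/2}+\ell'^{1/2}\sum_{h>\ell'}h^{-3/2}\Big)\le C\sqrt{\nu q}.$$

*Windows with $\ell<h\le\ell'$.* We first bound $\|z_h\|_1$. Suppose that a probability kernel $\chi$ is supported in $[-2b,2b]$ and bounded by $1/b$, where $b\ge1$. Then
$$\sum_j\big|(H*\chi)_j-H_j\mathbf 1_{\{|j|>4b\}}\big|\le C.$$
For $|j|\le4b$, this follows from Cauchy–Schwarz and $\sum_j\chi_j^2\le1/b$. For $|j|>4b$, the summand is at most $Cb/j^2$.

Apply this to $U_h*A_\ell$ with $b=h$, and to $U_h*A_{\ell'}$ with $b=\ell'$. The kernel $H*U_h*(A_\ell-A_{\ell'})$ then has $\ell^1$ norm at most $C+\sum_{4h<|j|\le4\ell'}|H_j|\le C\Delta$. Since $z_h$ is $h$ times this kernel applied to $\nabla f$,
$$\|z_h\|_1\le C\nu h\Delta.\tag{11}$$

Next, split a window of length $\ell'$ into windows of length $h$ and a remainder. This gives
$$q-g(\ell')\le\|U_{\ell'}X\|_1\le\frac{\|W_hX\|_1}h+\frac{qh}{\ell'}.$$
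Every integer $i$ satisfies $((|i|-1)^+)^2\le i^2-|i|$. Therefore
$$\big\|(|W_hX|-1)^+\big\|_2^2\le qh-\|W_hX\|_1\le h\Big(g(\ell')+\frac{qh}{\ell'}\Big).$$
Using $|W_hX|\le(|W_hX|-1)^++1$ with (10) and (11), we get
$$\langle W_hX,z_h\rangle\le2h\sqrt\nu\Big(\sqrt{g(\ell')}+\sqrt{qh/\ell'}\Big)+C\nu h\Delta.$$
Insert this in (9). The lemma follows from $g(\ell')\le2q$ and the estimates
$$\sum_{\ell<h\le\ell'}hw_h\le\Delta+C,\qquad\sum_{h\le\ell'}hw_h\sqrt{h/\ell'}\le C.\qquad\square$$

**Proof of Lemma 4.** Let $s_0=\sqrt{2n_0/\zeta}\le s-3\sqrt s$ and $a=\kappa_0s_0$. On $[0,s_0]$ define
$$c(u)=\zeta(u+a),\qquad F(u)=\int_0^uc=\frac\zeta2\big((u+a)^2-a^2\big).$$
Then $F(s_0)=n$ and $\zeta a^2=P-2n$.

For $1\le j\le n$, let $u_j$ have density $c$ on the interval where $j-1\le F\le j$. Given $u_j$, let $\xi_j$ be uniform on $(0,e^{u_j})$. Take these independently over $j$, and let $(\xi_j')$ be an independent copy of $(\xi_j)$. Put
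$$\mu_0=\sum_j(\delta_{\xi_j}-\delta_{-\xi_j'}),\qquad\varphi_j=\mathbb E[e^{i\omega\xi_j}].$$
By independence,
$$\mathbb E|\hat\mu_0(\omega)|^2=2n+4\Big(\sum_j\operatorname{Im}\varphi_j\Big)^2-2\sum_j|\varphi_j|^2.\tag{12}$$
This is even in $\omega$ and vanishes at 0, so write $\omega=e^{-v}$. Let $\bar v$ be the point of $[0,s_0]$ nearest to $v$, and let $y=\bar v+a$.

The function $\psi(w)=e^{-w}(1-\cos e^w)$ satisfies $0\le\psi(w)\le2e^{-|w|}$ and $\int_{\mathbb R}\psi=\pi/2$. Since $c(u)\le\zeta(y+|u-v|)$,
$$0\le\sum_j\operatorname{Im}\varphi_j=\int_0^{s_0}c(u)\psi(u-v)\,du\le\frac{\pi\zeta}2(y+3).\tag{13}$$
Also, $|\varphi_j|^2\ge2\operatorname{Re}\varphi_j-1\ge1-\mathbb E[e^{2(u_j-v)}]$. Summing over $j\le F(\bar v)$ gives
$$\sum_j|\varphi_j|^2\ge F(\bar v)-1-\int_0^{\bar v}c(u)e^{2(u-v)}du\ge F(\bar v)-1-\frac{\zeta y}2.$$
Hence the excess $\mathcal E(v)=\mathbb E|\hat\mu_0(e^{-v})|^2-P$ satisfies
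$$\mathcal E(v)\le\zeta\big[(1-\varepsilon)(y+3)^2-y^2+y\big]+2.$$

The right side is at most $C_\varepsilon$, and it is negative for all $y\ge y_0$, where $y_0$ depends only on $\varepsilon$. Take $s$ so large that $s_0\ge y_0$. Then $\mathcal E(v)$ can be positive only if $a<y_0$ and $v<y_0$. If $a<y_0$ and $v<0$, the integral in (13) is at most $C_\varepsilon e^v$, so (12) gives $\mathcal E(v)\le C_\varepsilon e^{2v}$. It follows that $\int_{\mathbb R}\mathcal E^+\le C_\varepsilon$.

Obtain $\mu$ by multiplying all positions in $\mu_0$ by a common factor $e^V$, where $V$ is independent and uniform on $[\sqrt s,2\sqrt s]$. This averages $\mathcal E$ over an interval of length $\sqrt s$, which proves the Fourier bound. All atoms lie within distance $e^{s_0+2\sqrt s}\le\ell$ of the origin. Given its scale, each atom is uniform on an interval of length at least $e^{\sqrt s}$ with an endpoint at 0. It therefore lies in $[-1,1]$ with probability at most $e^{-\sqrt s}$. □

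**Proof of the four-wise statement in Theorem 2.** Independent demands give $1-R_4\ge1/k$. For the other direction, let $X\in\{-1,0,1\}^m$ be four-wise independent, with $m$ large, and use the notation of Section 4.1. Since $L_k\ge0$, (2) implies $\nu\le q$. With $p=\lceil1/q\rceil$, Lemma 3 then gives
$$\langle X,f-U_pf\rangle\le20\sqrt{\nu q}.$$

For $p\le h\le m$, four-wise independence gives $\|W_hX\|_4^4\le qh+3q^2h^2\le4q^2h^2$. Since $U_h-U_{2h}=\frac12U_h(\tau_0-\tau_h)$, Hölder's inequality and (3) yield
$$\langle X,(U_h-U_{2h})f\rangle\le\sqrt{2q}\,h^{1/4}\nu^{3/4}.$$

Let $\ell$ be the first of $p,2p,4p,\dots$ that is at least $k^2/q$. Then $\ell\le2k^2/q$, and $\langle X,U_\ell f\rangle\le q/k$ by (3). Summing over the dyadic scales below $\ell$ and applying Young's inequality,
$$\langle X,f\rangle\le20(q/k)^{1/2}(k\nu)^{1/2}+C(q/k)^{1/4}(k\nu)^{3/4}+\frac qk\le\frac{k\nu}2+\frac{Cq}k.$$
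As $k/2\le k-1$, (2) gives $\mathbb E[L_k(X)]/m\le C\gamma/k$. □
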